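\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}

\title{Critical tandem network in a random environment:\\ exact exponents of strong approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a critically loaded line of exponential servers with exponential times to breakdown and general repair times. The input is a renewal flow whose interarrival times have a density. Interarrival and repair times have a finite moment of some order greater than two. For every station $k$ we find the number $r_k$ such that its queue length can be coupled with the corresponding coordinate of the reflected Brownian motion with error $o(t^{1/r})$ for all $r<r_k$ and for no $r>r_k$. The formula involves Hausdorff dimensions of zero sets of reflected Brownian motions. The number $r_k$ can be much larger than the number of moments available upstream, and it can depend continuously on the variances.
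\end{abstract}

\section{Introduction}

Reflected Brownian motion has served as the standard model of a heavily loaded queueing network since the work of Harrison \cite{H} and of Harrison and Reiman \cite{HR}. Almost sure error bounds for this model were obtained by Horv\'ath \cite{Ho}; see also Chen and Yao \cite{CY}. Bashtova and Lenena \cite{BL} treated networks with regenerative input and unreliable servers. Their error is $o(t^{1/p})$ under moment conditions of order $p<4$.

These results are proved by approximating the arrival and service processes uniformly in time, so the worst distribution determines the rate. The same holds for tandem lines, where a path representation allows a direct use of the Koml\'os--Major--Tusn\'ady theorems \cite{KMT} or their renewal versions \cite{CHS}, as in Glynn and Whitt \cite{GW}. For a single sum such a rate is optimal, because a Brownian path cannot imitate one very large summand (Breiman \cite{Br}).

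In a line of servers, however, a long repair is felt at once by a distant station only if all buffers in between are almost empty. One may therefore ask how far the rate can be improved at a given station. Tails of delays at individual stations of a stable line were studied by Baccelli and Foss \cite{BF}. We know of no earlier work on the best coupling for one station of a critically loaded line.

In this paper we determine the best exponent, by a lower bound valid for all couplings and a matching construction. We do so for the model of \cite{BL} in the case where the stations are in series and critically loaded, service and ON times are exponential, and the input is a renewal flow with a density. If the intermediate buffers of the Brownian model vanish together on a set of dimension $d$, then $p>2$ moments upstream are worth $2+(p-2)/d$ moments downstream. The terminology is that of \cite{BL}.

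\begin{definition}
A process $\zeta$ admits an $r$-strong approximation by a process $\overline\zeta$ if the two can be coupled so that $\sup_{u\le t}|\zeta(u)-\overline\zeta(u)|=o(t^{1/r})$ a.s. as $t\to\infty$.
\end{definition}

\section{System description}

\subsection{The tandem network with unreliable servers}

Customers visit single server stations $1,\dots,K$ in this order, and buffers are infinite. The input $S_0$ is a renewal process whose spacings are distributed as a variable $\xi_0$ with a density and mean one. Service times at station $j$ are exponential with rate $\mu_j$. Whether busy or not, server $j$ alternates between exponential ON periods of mean $a_j$ and i.i.d. repairs distributed as $v_j$, of mean $b_j$. Reliable servers ($v_j=0$) are allowed. An interrupted service is resumed. All these variables are independent, and at time zero the network is empty and all servers are ON. Every station is assumed to be a balanced bottleneck: $\mu_ja_j/(a_j+b_j)=1$.

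Let $S_j$ count the points of an independent Poisson process of rate $\mu_j$ that fall in the ON periods of server $j$. By lack of memory, we may let a customer leave station $j$ at each point of $S_j$ at which the station is not empty. For the same reason $S_j$ is a renewal process. Its spacing $\xi_j$ consists of a geometric number of exponential variables and repairs. It has a density and mean one, and it has the same finite moments as $v_j$. For $0\le j\le K$ put
$$
\sigma_j^2=\mathsf{Var}\,\xi_j,\qquad p_j=\sup\{p:\EE\xi_j^p<\infty\}.
$$
For $j\ge1$ one has $\sigma_j^2=1+\EE v_j^2/(a_j+b_j)$. We assume throughout that $2<p_j\le\infty$ for all $j$.

A \emph{path} is a sequence $\mathbf s=(s_0,\dots,s_m)$ with $0=s_{-1}\le s_0\le\dots\le s_m$. For functions $x=(x_0,x_1,\dots)$ vanishing at zero, write $x_j(s,u]=x_j(u)-x_j(s)$ and
$$
w_x(\mathbf s)=\sum_{j=0}^m x_j(s_{j-1},s_j],\qquad
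\Phi_m(x)(u)=\inf_{\mathbf s:\,s_m=u}w_x(\mathbf s).
$$
By the one-dimensional reflection formula, the departure processes and queue lengths are
$$
D_m=\Phi_m(S),\qquad Q_k=D_{k-1}-D_k .
$$
The same formula and induction give the following standard facts, which also hold for a line with nonzero initial queues.
\begin{itemize}
\item[(F1)] $\Phi_m$ is Lipschitz in the uniform norm on $[0,t]$, uniformly in $t$. Adding the function $u\mapsto u$ to every $x_j$ adds it to $\Phi_m(x)$.
\item[(F2)] The oscillation of $\Phi_m(x)$ on an interval is at most the sum of the oscillations of $x_0,\dots,x_m$ there.
\item[(F3)] No queue length decreases if the initial queues are increased or a nondecreasing function is added to the input.
\end{itemize}

\subsection{Reflected Brownian motion and its zeros}

Let $B_0,\dots,B_K$ be independent driftless Brownian motions with variances $\sigma_j^2$, and put $Z_k=\Phi_{k-1}(B)-\Phi_k(B)$. Then $Z$ is the reflected Brownian motion that \cite{BL} associates with our network. It has zero drift and reflection matrix $I-P$, where $P$ is the tandem routing matrix. Its covariance matrix is tridiagonal, with $\Gamma_{kk}=\sigma_{k-1}^2+\sigma_k^2$ and $\Gamma_{k,k+1}=-\sigma_k^2$.

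For $i<m$ let $Z^{im}$ be the $(m-i)$-dimensional process built in the same way from $B_i,\dots,B_m$. It describes the buffers $i+1,\dots,m$ when station $i$ never starves. Define
$$
d_{im}=\dim_H\{u\ge0:Z^{im}(u)=0\},\qquad d_{mm}=1 .
$$
This zero set is regenerative and scale invariant. Hence (see \cite{Be}) either it is a.s. $\{0\}$ and $d_{im}=0$, or it is the closed range of a stable subordinator of index $d=d_{im}\in(0,1)$. In the second case the last zero before time one has the law $\mathrm{Beta}(d,1-d)$, and so
\begin{equation}\label{arc}
\PP(\text{no zero in }[s,u])\le C(s/u)^d,\qquad
\PP(\text{a zero in }[s,s+y])\le C(y/s)^{1-d}.
\end{equation}
Clearly $d_{i,m+1}\le d_{im}$ and $d_{i,i+1}=1/2$.

The next dimension is also explicit. Consider Brownian motion in a wedge of angle $\omega$, with reflection angles $\theta_1,\theta_2$ measured from the normals towards the corner, and put $\varkappa=(\theta_1+\theta_2)/\omega$. The corner is hit if and only if $\varkappa>0$ (Varadhan and Williams \cite{VW}). For $0<\varkappa<2$ the inverse local time at the corner is stable of index $\varkappa/2$ (Williams \cite{W}). Put $\Delta^2=\sigma_i^2\sigma_{i+1}^2+\sigma_{i+1}^2\sigma_{i+2}^2+\sigma_{i+2}^2\sigma_i^2$. Normalizing the covariance of $Z^{i,i+2}$ gives $\tan\omega=\Delta/\sigma_{i+1}^2$, $\tan\theta_1=\sigma_i^2/\Delta$ and $\theta_2=\omega-\pi/2$. Therefore
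\begin{equation}\label{wedge}
d_{i,i+2}=\frac12\left(1-\frac{\arctan(\Delta/\sigma_i^2)}{\arctan(\Delta/\sigma_{i+1}^2)}\right)^{+}.
\end{equation}
In particular, if $\sigma_i\le\sigma_{i+1}$, then $d_{im}=0$ for all $m\ge i+2$.

\section{Main result}

\begin{theorem}
For the network of Section 2.1 and $1\le k\le K$, let
$$
r_k=\min\left\{p_k,\ \min_{0\le i\le j\le k-1}\Big(2+\frac{p_j-2}{d_{i,k-1}}\Big)\right\},
$$
where a fraction with zero denominator equals $\infty$.

\noindent{\rm(i)} If $r>r_k$, then $Q_k$ does not admit an $r$-strong approximation by $Z_k$.

\noindent{\rm(ii)} If $0<r'_k<r_k$ for all $k$, then there is one coupling of $Q$ and $Z$ under which $\sup_{u\le t}|Q_k(u)-Z_k(u)|=o(t^{1/r'_k})$ a.s. for all $k$.
\end{theorem}

Nothing is claimed for $r=r_k$. For the whole vector $Q$ the threshold is $\min_kr_k=\min_jp_j$. In particular, the theorem of \cite{BL} has to be read with a moment condition on the repair times too. Single stations can do much better than the vector.

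\begin{example}
If $\sigma_0\le\dots\le\sigma_K$, then
$$
r_k=\min\{p_k,\ p_{k-1},\ 2p_{k-2}-2\},\qquad k\ge2,
$$
and the tails further upstream play no role. For instance, let the servers be reliable, and let $\sigma_0\le1$ and $p_0=p$. Then $r_1=p$, $r_2=2p-2$ and $r_k=\infty$ for $k\ge3$. Thus the third queue can be approximated within any positive power of $t$, however close $p$ is to two.
\end{example}

\begin{example}
Let the input be Poisson and let only the first server be unreliable, with $p_1=p<\infty$. Then $r_1=r_2=p$, $r_3=2p-2$ and $r_4=2+(p-2)/d_{13}$. If $\sigma_1^2=1+\sqrt2$, then \eqref{wedge} gives $r_4=6p-10$. Multiplying the ON and repair times by a common constant changes neither the load nor $p$, but it makes $r_4$ run through the whole interval $(2p-2,\infty)$.
\end{example}

For (i) we show that the intermediate buffers are nearly empty often enough to let a long repair through. For (ii) we make each $S_j$ agree with a light-tailed renewal process outside rare bad blocks, and we show that almost minimal paths do not change lines in these blocks.

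Below, $C$ and $c$ are positive constants that may change from line to line, and $|z|$ is the $\ell^1$ norm. An event has \emph{overwhelming probability} if its complement has probability $O(t^{-N})$ for every $N$.

\begin{lemma}\label{zeros}
Let $i<m$ and $d=d_{im}$.

\noindent{\rm(a)} If $d>0$, then for every starting point $z$,
$$\PP_z(Z^{im}\ne0\text{ on }[1,M])\le C_zM^{-d}.$$

\noindent{\rm(b)} Start $Z^{im}$ at zero. Let $F_n$ be the number of intervals $[l-1,l]$, $1\le l\le n$, in which every coordinate has a zero, and let $f(n)=\EE F_n$. Then $f(n)\le C_\eps n^{d+\eps}$ for every $\eps>0$, and $\PP(F_n\ge3lf(n))\le2^{-l}$ for $l=1,2,\dots$.
\end{lemma}

\begin{proof}
(a) By (F1) and the support theorem, $\PP_0(Z^{im}(1)\ge z)>0$. By (F3) and the Markov property, the product of this probability and the one in (a) is at most $\PP_0(\text{no zero in }[2,M+1])$. Now use \eqref{arc}.

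(b) We have $f(n)\ge1$, and $\EE_zF_n\le f(n)$ for all $z$ by (F3). Hence $\PP_z(F_n\ge\lceil2f(n)\rceil)\le1/2$. The strong Markov property gives the tail bound, and in particular $\EE F_n^2\le Cf(n)^2$.

Let $d>0$. By (a), (F3) and scaling, there is $M_0$ such that from any $|z|\le y$ the origin is hit within time $M_0y^2$ with probability at least $1/2$. So \eqref{arc} gives $\PP(|Z^{im}(l)|\le y)\le C(y^2/l)^{1-d}$. If $[l,l+1]$ is counted in $F_n$, then by (F2) $|Z^{im}(l)|\le\log n$, except on an event of probability $Ce^{-c\log^2n}$. Summing over $l$ gives $f(n)\le Cn^d\log^2n$ for $n\ge2$.

Let $d=0$. By scaling, $\PP(F_{2n}>F_n)$ is at most the probability that some subinterval of $[1,2]$ of length $1/n$ contains a zero of every coordinate. By continuity of paths this tends to the probability of visiting the origin in $[1,2]$, which is zero. Therefore
$$
f(2n)-f(n)\le\big(\EE F_{2n}^2\big)^{1/2}\,\PP(F_{2n}>F_n)^{1/2}=o(f(2n)),
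$$
and $f(n)=n^{o(1)}$.
\end{proof}

We now carry (a) over to the network. Fix $i<m$ with $d=d_{im}>0$. Let $Q^\circ=(Q^\circ_{i+1},\dots,Q^\circ_m)$ be the queues obtained when $D_i$ is replaced by $S_i$. By (F3), $Q_l\le Q^\circ_l$. Together with the residual times to the next points of $S_i,\dots,S_m$, the vector $Q^\circ$ forms a strong Markov process. Let $V$ be the sum of $|Q^\circ|$ and these residual times.

We shall use two standard facts about a renewal process $S$ with spacings of mean one and finite variance. Its mean residual time is bounded, and $\EE\sup_{u\le t}|S(u)-u|^2\le Ct$ for $t\ge1$.

\begin{lemma}\label{drift}
Let $0<\beta<2d$. There is $M$ such that, for all large $R$ and all initial states with $V(0)\le R$, some stopping time $\tau\in[R^2,(M+1)R^2]$ satisfies $\EE V(\tau)^\beta\le R^\beta/2$.
\end{lemma}

\begin{proof}
Let $\delta^\beta=1/4$ and $J=[R+R^2,R+MR^2]$. Let $\tau$ be the first time in $J$ at which $V\le\delta R$. On the event $A$ that there is no such time, let $\tau$ be the right end of $J$. Denote by $S'_l$ the renewal process formed by the spacings of $S_l$ after its first point. The limits below are taken as $R\to\infty$ and are uniform in the initial state.

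By time $R$ the initial residual times have expired. With probability tending to one, $|Q^\circ(R)|\le3R$, the residual times at time $R$ are at most $R^{2/3}$, and their sum stays below $\delta R/2$ on $J$. Use (F3) to compare with the line that has $\lceil 3R\rceil$ customers in each buffer at time $R$. The functional central limit theorem, (F1) and Lemma \ref{zeros}(a) give $\limsup\PP(A)\le CM^{-d}$.

By (F2), $V(\tau)\le CR(1+\zeta_R)$. Here $R\zeta_R$ is the sum over $l$ of $\sup_{u\le(M+1)R^2}|S'_l(u)-u|$ and of the largest spacing of $S'_l$ begun by time $(M+1)R^2$. The variables $\zeta_R$ are bounded in $L^2$ and converge in law to $\sqrt{M+1}\,\zeta$, where $\zeta=\sum_l\sup_{u\le1}|B_l(u)|$. Since $\beta<2$, it follows that
$$
\limsup R^{-\beta}\EE V(\tau)^\beta\le\frac14+C(\sqrt M\log M)^\beta M^{-d}+CM^{\beta/2}\EE[\zeta^\beta;\zeta\ge\log M],
$$
with $C$ independent of $M$. The right side is below $1/2$ for large $M$.
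\end{proof}

\begin{proof}[Proof of Theorem 1{\rm(i)}]
Put $m=k-1$ and $t=H^r$, and note that $r>2$. We show that along some sequence $H\to\infty$,
\begin{equation}\label{ramp}
\PP\big(|Q_k(s+H)-Q_k(s)|\ge H/4\text{ for some }s\le Ct\big)\ge c .
\end{equation}
This suffices. Indeed, by (F2) all the corresponding increments of $Z_k$ are at most $\sqrt H\log t$ in absolute value, with probability tending to one. So under any coupling the error on $[0,Ct+H]$ exceeds $t^{1/r}/10$ with probability at least $c/2$.

If $p_j<\infty$ and $\eps>0$, then by the definition of $p_j$ there are arbitrarily large $H$ with
\begin{equation}\label{tail}
\PP(\xi_j>H)\ge H^{-p_j-\eps}.
\end{equation}
Note also that the oscillation of $S_l(u)-u$ on $[s,s+H]$ is $o(H)$ in probability, uniformly in nonrandom $s$.

Suppose first that $r>p_k$, and use \eqref{tail} with $j=k$ and small $\eps$. With probability tending to one, a spacing of $S_k$ longer than $H$ begins at some time $s\le t$. The first such time is independent of $D_m$. So by (F2), $D_m(s,s+H]\ge H/2$ with probability tending to one, and \eqref{ramp} follows.

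Otherwise there are $i\le j\le m$ with $(r-2)d>p_j-2$, where $d=d_{im}>0$. Take $H$ as in \eqref{tail}, with $\eps$ small. We claim that for large $H$
\begin{equation}\label{gap}
\PP\big(D_m(s,s+H]\le H/4\text{ for some }s\in[t,C_1t]\big)\ge3/4 .
\end{equation}
If $i=m$, then $r>p_m$, and a spacing of $S_m$ longer than $H$ begins in $[t,3t]$ with probability tending to one. This proves \eqref{gap}.

Let $i<m$. Put $h=H^{1-\eps}$ and $N=\lceil(\sqrt t/h)^\beta\rceil$. Choose $\beta<2d$ so close to $2d$, and $\eps$ so small, that
\begin{equation}\label{many}
Nh^2\,\PP(\xi_j>H)\ge H^{r\beta/2+(2-\beta)(1-\eps)-p_j-\eps}\to\infty .
\end{equation}
Set $\tau_0=t$ and $R_n=V(\tau_n)\vee h$, and obtain $\tau_{n+1}$ by applying Lemma \ref{drift} at time $\tau_n$ with $R=R_n$. Then $\EE R_0^\beta\le Ct^{\beta/2}$ and $\EE R_{n+1}^\beta\le\frac12\EE R_n^\beta+h^\beta$. Hence, with probability at least $9/10$,
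$$
\sum_{n<N}R_n^\beta\le CNh^\beta .
$$
On this event at least $N/2$ of the indices $n<N$ satisfy $R_n\le C'h$. Since $\beta<2$, we also have there
$$
\tau_N\le t+(M+1)\Big(\sum_{n<N}R_n^\beta\Big)^{2/\beta}\le C_1t .
$$

Call step $n$ successful if a spacing of $S_j$ longer than $H$ begins at a time $s\in[\tau_n,\tau_n+h^2]$ with $|Q^\circ(s)|\le H/4$. This is decided by time $\tau_{n+1}$. Condition on the past at $\tau_n$ and suppose that $R_n\le C'h$. For $1\le l\le h^2/2$ consider the following event for the spacings begun after $\tau_n$:
\begin{itemize}
\item the centred partial sums of the first $l-1$ spacings of $S_j$ are at most $h\log h$ in absolute value, and the $l$th spacing exceeds $H$;
\item for the other processes among $S_i,\dots,S_m$, the centred partial sums of the first $2h^2$ spacings obey the same bound.
\end{itemize}
For large $H$ these events are disjoint, and each has probability at least $\frac12\PP(\xi_j>H)$. Each implies success, because (F2) gives $|Q^\circ(s)|\le Ch\log h$. So success has conditional probability at least $\pi=ch^2\PP(\xi_j>H)$.

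The probability of $N/2$ such steps without a success is at most $(1-\pi)^{N/2}$, which tends to zero by \eqref{many}. After a success $D_j(s,s+H]=0$, so $D_m(s,s+H]\le Q_{j+1}(s)+\dots+Q_m(s)\le H/4$. This proves \eqref{gap}.

Choose $C_2$ so large that, with probability at least $1/2$, the event in \eqref{gap} occurs and $D_m(u)\ge u-C_2\sqrt t$ for all $u\le C_1t$. Condition on $S_0,\dots,S_m$ and take the first $s$ in \eqref{gap}. By the central limit theorem, with conditional probability at least $c$,
$$
S_k(s)\le s-(C_2+1)\sqrt t,\qquad H/2\le S_k(s,s+H]\le2H .
$$
Then $Q_k(s)\ge D_m(s)-S_k(s)\ge\sqrt t>2H$. So station $k$ does not empty during $(s,s+H]$, and $Q_k$ falls by at least $H/4$. This is \eqref{ramp}.
\end{proof}

We turn to the construction. Fix $m$, and let $t$ be a power of two. The \emph{excess} of a path for $x$ is $w_x(\mathbf s)-\Phi_m(x)(s_m)$. For $0\le j\le m$, let $\mathcal N_j(x,E)$ be the set of coordinates $s_j$ of all paths with $s_m\le t$ and excess at most $E$. Put $\mathcal N_{-1}=\emptyset$ and $\bar d_j=\max_{i\le j}d_{im}$.

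\begin{lemma}\label{cover}
Let $\eps>0$ and let $L\in[1,t]$ be a power of two. The expected number of closed dyadic intervals of length $L$ in $[0,t]$ that meet $\mathcal N_j(B,\sqrt L)$ is at most $C_\eps t^\eps(t/L)^{\bar d_j}$.
\end{lemma}

\begin{proof}
The case $j=m$ is trivial, so let $j<m$. Since $\eps$ is arbitrary, a bound with $t^{C\eps}$ suffices.

\emph{Full intervals.} Call an interval $i$-full if each of $Z_{i+1},\dots,Z_m$ has a zero in it, and call the least such $i$ its type. Let $I$ have type $i<m$. Then $i=0$ or $Z_i>0$ on $I$, so $\Phi_i(B)$ has the same increments as $B_i$ on $I$. By (F3), $(Z_{i+1},\dots,Z_m)$ dominates on $I$ the copy of $Z^{im}$ restarted from zero at the left end of $I$. Apply Lemma \ref{zeros}(b) and scaling to all these copies. With overwhelming probability, every dyadic $I\subset[0,t]$ of type $i<m$ contains at most $t^\eps(|I|/L')^{d_{im}}$ $i$-full dyadic intervals of length $L'$, for every $1\le L'\le|I|$.

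Along the dyadic chain from $[0,t]$ down to a $j$-full interval, the type is nondecreasing and at most $j$. There are at most $(2+\log_2t)^m$ possible sequences of types. For each sequence, apply the last bound to each of the at most $m$ runs of constant type, with a factor two at each change. Thus the number of $j$-full dyadic intervals of length at least $L$ has expectation at most $Ct^{C\eps}(t/L)^{\bar d_j}$.

\emph{Minimal paths.} Let $g_l(u)$ be the last zero of $Z_l$ in $[0,u]$. The recursion $s_m=u$, $s_{l-1}=g_l(s_l)$ defines a path of zero excess. Let $G_l$ be the set of its coordinates $s_l$ as $u$ runs over $[0,t]$.

If $s<s'$ lie in $G_l$ and $s=g_{l+1}(u)$ with $u\in G_{l+1}$, then $s\le u<s'$, because $Z_{l+1}(s')=0$. So an interval with $n$ points of $G_l$ has at least $n-1$ points of $G_{l+1}$. Consequently an interval with $m-j$ points of $G_j$ is $j$-full.

A dyadic interval that is not $j$-full lies in a maximal such interval. The latter is a half of a $j$-full interval and has fewer than $m$ points of $G_j$. Hence
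\begin{equation}\label{exact}
\sum_{|I|=L}\PP(I\cap G_j\ne\emptyset)\le Ct^{C\eps}(t/L)^{\bar d_j}.
\end{equation}

\emph{Almost minimal paths.} Let $I\ne[0,L]$ be a dyadic interval of length $L$, and let $I^*$ be its union with its two neighbours. Let $\phi$ be continuous, equal to $2\sqrt L$ on $I$, zero outside $I^*$, and linear on each neighbour. Subtracting $\phi$ from $B_0,\dots,B_j$ lowers the weight of any path by $\phi(s_j)$. So if $I$ meets $\mathcal N_j(B,\sqrt L)$, then $I^*$ meets the set $G_j$ of the shifted process. Since $\int\phi'^2=8$, the Cameron--Martin formula and H\"older's inequality give
$$
\PP\big(I\cap\mathcal N_j(B,\sqrt L)\ne\emptyset\big)\le C_\eps\PP(I^*\cap G_j\ne\emptyset)^{1-\eps}.
$$
Sum over the at most $t$ intervals, using H\"older's inequality and \eqref{exact}.
\end{proof}

The next lemma uses the dyadic scheme of \cite{KMT}, with maximal couplings in place of quantile transformations. Its first step is the classical Lindeberg replacement with matched moments. Call the integer intervals $(2^b,2^{b+1}]$, $b\ge0$, \emph{roots}, and call their dyadic subintervals \emph{blocks}.

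\begin{lemma}\label{match}
Let $\xi>0$ have a density, and let $\EE\xi^q<\infty$ with $q>2$. There are a bounded variable $\wt\xi>0$ with the same mean and variance, a coupling of i.i.d. copies $(\xi^n)$ and $(\wt\xi^n)$, and a random family of \emph{matched} blocks with the following properties.

\noindent{\rm(a)} The two sequences have equal sums over each matched block. A.s. all but finitely many roots are matched. If a block other than a root is matched, then so are its parent and its sibling.

\noindent{\rm(b)} Call a matched block $I$ with $|I|\ge2$ \emph{bad} if its halves are not matched or $\max_{n\in I}\xi^n>\sqrt{|I|}$. Then
$$
\PP\big(I\text{ is bad}\mid(\wt\xi^n)_{n\ge1}\big)\le\psi_I,\qquad \EE\psi_I\le C|I|^{1-q/2},
$$
where $\psi_I\in[0,1]$ depends only on $(\wt\xi^n)_{n\in I}$.
\end{lemma}

\begin{proof}
Let $f$ be the density of $\xi$ and put $b=\lfloor q\rfloor$. Take a bounded set $A$ of positive measure on which $f\ge c$. Put $\wt f=f\mathbf 1_{[0,y]}+P_y\mathbf 1_A$, where $P_y$ is the polynomial of degree at most $b$ that restores the moments of orders $0,\dots,b$. Its coefficients tend to zero as $y\to\infty$. So for large $y$, $\wt f$ is a probability density with bounded support. We claim that
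\begin{equation}\label{tv}
e_n:=\|f^{*n}-\wt f^{*n}\|_1\le Cn^{1-q/2}.
\end{equation}

Write the difference as $\sum_{l<n}f^{*l}*\wt f^{*(n-1-l)}*(f-\wt f)$. Each of $f*f$ and $\wt f*\wt f$ dominates a multiple of a uniform density $g$. Hence, apart from a mass $Ce^{-cn}$, the measure $f^{*l}*\wt f^{*(n-1-l)}$ is the convolution of $\varphi=g^{*\lfloor cn\rfloor}$ with a subprobability measure.

By unimodality $\|(g^{*l})'\|_1=2\max g^{*l}\le Cl^{-1/2}$. Splitting $\varphi$ into $\nu$ factors gives $\|\varphi^{(\nu)}\|_1\le Cn^{-\nu/2}$ for $\nu\le b+1$ and large $n$. Taylor's formula and the equality of moments now yield
$$
\|\varphi*(f-\wt f)\|_1\le C\int\min\Big\{\Big(\frac x{\sqrt n}\Big)^b,\Big(\frac x{\sqrt n}\Big)^{b+1}\Big\}(f+\wt f)(x)\,dx\le Cn^{-q/2}.
$$
This proves \eqref{tv}.

Draw $\xi^1$ and $\wt\xi^1$ independently. On each root, couple the two sums maximally, and declare the root matched if they agree. On a matched block of size at least two with common sum $y$, couple maximally the two conditional laws, given $y$, of the sum over the left half. If the outcomes agree, declare both halves matched and continue. After any disagreement, complete the two sequences in that block independently, from their conditional laws. Disjoint blocks are treated conditionally independently. Every draw has the correct conditional law, so both sequences are i.i.d. Property (a) follows from \eqref{tv} and the Borel--Cantelli lemma.

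Suppose that $I$ is matched with sum $y$, and condition also on the draws outside $I$. The construction inside $I$ then has a law $\Pi_y$ that depends only on $y$ and $n=|I|$. Let $\psi_I$ be the $\Pi_y$-probability that $I$ is bad given $(\wt\xi^l)_{l\in I}$, where $y=\sum_{l\in I}\wt\xi^l$. Put $\psi_I=1$ if $f^{*n}(y)=0$. This gives the first inequality in (b).

For the second, integrate against $\wt f^{*n}(y)\,dy$. The values with $f^{*n}(y)=0$ contribute at most $e_n$. Disagreement of the halves contributes at most $2e_{n/2}+e_n$. A large summand contributes at most $e_n+n\PP(\xi>\sqrt n)$. All of these are $O(n^{1-q/2})$.
\end{proof}

\begin{proof}[Proof of Theorem 1{\rm(ii)}]
Take $r''_k$ with $\max\{2,r'_k\}<r''_k<r_k$. Since $d_{ik}\le d_{i,k-1}$ for $i<k$, and $r''_k<p_k$, we can choose finite $q_j\in(2,p_j)$ such that
\begin{equation}\label{choice}
(r''_k-2)\,d_{im}<q_j-2\quad\text{for all }k,\ m\in\{k-1,k\},\ i\le j\le m .
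\end{equation}
Apply Lemma \ref{match} to $\xi_j$ with $q=q_j$, and let $\wt S_j$ be the renewal process with the bounded spacings. By \cite{CHS}, or \cite[Theorem 1]{BS}, it can be coupled with $B_j$ so that
\begin{equation}\label{kmt}
\PP\Big(\sup_{u\le t}|\wt S_j(u)-u-B_j(u)|\ge C\log t+y\Big)\le Ce^{-cy},\qquad t\ge1,\ y>0 .
\end{equation}
Glue the two couplings along $\wt S_j$, independently for different $j$.

Fix $k$ and $m\in\{k-1,k\}$, and write $r=r''_k$. By (F1) and \eqref{kmt}, it suffices to show that a.s., as $t\to\infty$ along powers of two,
\begin{equation}\label{goal}
\sup_{u\le t}|\Phi_m(S)(u)-\Phi_m(\wt S)(u)|=O(t^{1/r}\log^2t).
\end{equation}

\emph{Step 1: almost minimal paths avoid bad blocks.} Let $\eps>0$ be small, and let $\ell\ge t^{2/r}$ be a power of two. For $j\le m$ write $\mathcal M_j=\mathcal N_{j-1}\cup\mathcal N_j$. Call a block $I\subset(0,2t]$ of size $\ell$ in the $j$th sequence \emph{exposed} if $\wt S_j(s)+1\in I$ for some $s\in\mathcal M_j(\wt S,t^\eps\sqrt\ell)$. Let $A_I$ be the larger event that $\wt S_j(s)$ is within distance $\ell$ of $I$ for some $s\in\mathcal M_j(\wt S,2t^\eps\sqrt\ell)$.

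Replace the spacings of $\wt S_j$ indexed by $I$ with independent copies. By Hoeffding's inequality, with overwhelming probability every renewal epoch moves by at most $2\sqrt\ell\log t$, and $\wt S_j$ changes by at most $C\sqrt\ell\log t$ on $[0,t]$. Every excess then also changes by at most $C\sqrt\ell\log t$. So if $I$ was exposed, $A_I$ occurs for the resampled processes. These are independent of $\psi_I$ and have the law of $\wt S$. Hence
\begin{equation}\label{dec}
\PP(I\text{ is bad and exposed})\le C\ell^{1-q_j/2}\,\PP(A_I)+O(t^{-3}).
\end{equation}

Let $L$ be the least power of two with $L\ge9t^{2\eps}\ell$. By \eqref{kmt}, with overwhelming probability $\mathcal M_j(\wt S,2t^\eps\sqrt\ell)\subset\mathcal M_j(B,\sqrt L)$, and $\wt S_j$ grows by at most $2L$ on each interval of length $L$ in $[0,t]$. Each such interval therefore accounts for at most $Ct^{2\eps}$ of the events $A_I$. Since $\bar d_{j-1}\le\bar d_j$, Lemma \ref{cover} gives
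$$
\sum_{|I|=\ell}\PP(A_I)\le Ct^{3\eps}(t/\ell)^{\bar d_j}.
$$
(If $L>t$, this bound is trivial.) Sum \eqref{dec} over all blocks of all sizes $\ell\ge t^{2/r}$. The probability that one of them is bad and exposed is at most
$$
C\,t^{3\eps+[(r-2)\bar d_j-(q_j-2)]/r}+O(t^{-1}).
$$
By \eqref{choice} this is $O(t^{-c})$ when $\eps$ is small. So a.s., for all large powers of two $t$, no exposed block is bad.

\emph{Step 2: the error on such paths.} We claim that a.s., for all large powers of two $t$, all powers of two $\ell\ge t^{2/r}$ and all $j\le m$,
\begin{equation}\label{local}
|S_j(s)-\wt S_j(s)|\le C\sqrt\ell\log^2t\quad\text{for all }s\in\mathcal M_j(\wt S,t^\eps\sqrt\ell).
\end{equation}
Put $\nu=\wt S_j(s)+1$, so that $\nu\le2t$. If $\nu\le\ell$, then $s\le2\ell$, and \eqref{local} follows from the law of the iterated logarithm.

Let $\nu>\ell$. The root containing $\nu$ has size at least $\ell$, so it is matched when $t$ is large. All blocks of size at least $\ell$ that contain $\nu$ are exposed, hence not bad. Descending from the root, we find that the block $I=(n,n+\ell]$ containing $\nu$ is matched and that its spacings of $S_j$ are at most $\sqrt\ell$.

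Let $T_l$ and $\wt T_l$ be the renewal epochs of $S_j$ and $\wt S_j$. By Lemma \ref{match}(a), at both ends of $I$ the difference $T_l-\wt T_l$ equals the random constant $\chi_j=\lim_b(T_{2^b}-\wt T_{2^b})$. Hence $s\in[\wt T_n,\wt T_{n+\ell})$ and $s+\chi_j\in[T_n,T_{n+\ell})$.

Apply Bernstein's inequality to the spacings truncated at $\sqrt\ell$. Truncation changes the mean of a sum of at most $\ell$ terms by $O(\sqrt\ell)$. Thus, with overwhelming probability, the centred partial sums of both sequences are at most $C\sqrt\ell\log^2t$ in absolute value in every block of size $\ell\ge t^{2/r}$ in $(0,2t]$ that has no spacing above $\sqrt\ell$. By the Borel--Cantelli lemma this holds for all large $t$.

So both $\wt S_j(s)$ and $S_j(s+\chi_j)$ are within $C\sqrt\ell\log^2t$ of $n+s-\wt T_n$. Finally, a.s. $S_j$ has $O(\log t)$ points in each interval of length $|\chi_j|$ in $[0,2t]$. This proves \eqref{local}.

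\emph{Step 3: comparison of the minima.} Let $\mathbf s$ be any path with $s_m\le t$, and let $E$ be its excess for $\wt S$. Apply \eqref{local} with the least power of two $\ell\ge\max\{t^{2/r},E^2t^{-2\eps}\}$. For large $t$ we get
$$
|w_S(\mathbf s)-w_{\wt S}(\mathbf s)|\le C(t^{1/r}+Et^{-\eps})\log^2t\le Ct^{1/r}\log^2t+E/2 .
$$
Hence every path ending at $u\le t$ has $w_S(\mathbf s)\ge\Phi_m(\wt S)(u)-Ct^{1/r}\log^2t$. A path with $E=0$ has $w_S(\mathbf s)\le\Phi_m(\wt S)(u)+Ct^{1/r}\log^2t$. This proves \eqref{goal} and the theorem.
\end{proof}

\end{document}
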